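\documentclass[journal,11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{{\rm prox}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{pf}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Proof}]}{\hfill$\square$\end{trivlist}}

\title{On the Doubly Exponential Constants in the Linear Convergence of Approximate Proximal Splitting for the Group LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The linear convergence of approximate proximal splitting (APS) methods for the Group LASSO rests on a local error bound. We show that the constant in this bound can be doubly exponential in the number of groups. For $K\ge3$ and $d\ge2$, we construct an instance with $K$ groups of size at most $d$ whose constant is at least $T=2^{(2d-1)^{K-2}}$ in every neighborhood of the solution. Its data are integers of modulus at most $12$, and every linearly independent set of its columns has condition number at most $3$. For $K\ge7$, cyclic block coordinate descent (BCD) and the proximal splitting method (PSM) with step size $1/L$, started at the origin, need at least $T/8$ iterations to come within distance $1/8$ of the solution. The lower bound on the constant also holds for a logistic instance. Conversely, for the least squares loss with integer data and positive weights, the logarithm of the constant is at most $(2ed)^K$ times a polynomial in the input size.
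\end{abstract}

\section{Introduction}
Let $\mathcal J$ be a partition of $\{1,\dots,n\}$ into groups with weights $w_J>0$. We study the problem
\begin{equation}
\min_{x\in\R^n}\ F(x)=f_1(x)+f_2(x),\qquad f_1(x)=\sum_{J\in\mathcal J}w_J\|x_J\|,\label{eq:main}
\end{equation}
where $f_2$ is convex with an $L$-Lipschitz gradient and $\|\cdot\|$ is the Euclidean norm.

\subsection{Motivating Problems}
Kadkhodaie, Sanjabi and Luo \cite{KSL} treat three instances of \eqref{eq:main} by one convergence theorem.

{\it LASSO Problem:} Here $f_2(x)=\frac12\|Ax-b\|^2$ with $A\in\R^{m\times n}$, and every group is a single coordinate.

{\it Group LASSO Problem:} The loss is the same, and the groups are arbitrary \cite{YL}.

{\it Logistic Group LASSO Problem:} The loss is a sum of terms $\log(1+\exp(q^Tx))-\lambda q^Tx$, one for each sample with feature vector $q$ and label $\lambda\in\{0,1\}$.

\subsection{First Order Methods and Their Linear Rates}
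The APS class of \cite{KSL} consists of proximal gradient iterations whose gradient error is at most proportional to the step taken. It contains PSM, and it contains cyclic BCD when $f_2$ is strongly convex in each block. By \cite[Theorem IV.4]{KSL}, an APS method with sufficient decrease converges linearly under a local error bound. For the Group LASSO that bound is due to Tseng \cite{Tseng}; see \cite{ZJL,ZS} for extensions and \cite{DL} for its equivalence with quadratic growth.

These results express the rate through the error bound constant $\tau$, so their strength depends on how large $\tau$ can be. In polyhedral problems such as the LASSO, $\tau$ is controlled by Hoffman constants \cite{Hoffman,WL,BNPS,CMY}, and it is at most singly exponential in the size of rational data. For the Group LASSO we know of no earlier study of the worst case of $\tau$ in terms of the input size.

\subsection{Our Contribution}
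We prove that this worst case is doubly exponential as soon as groups of size two are allowed. For $K$ groups of size at most $d$, positive weights, $m\le n$, and integer data of modulus at most $12$, the worst constant $\tau^*(K,d)$ satisfies
\begin{equation}
(2d-1)^{K-2}\ \le\ \log_2\tau^*(K,d)\ \le\ C(Kd)^5(2ed)^K\qquad(K\ge3,\ d\ge2),\label{eq:two}
\end{equation}
where $C$ is absolute (Corollary~\ref{cor:two}). Thus $\log\log\tau^*=K\log d+O(K+\log d)$. The lower bound has a logistic counterpart (Theorem~\ref{thm:lower}).

The algorithms really are this slow. Fix the parameters of an APS method with sufficient decrease, and let $K$ be large enough. From an explicit ball of starting points, no admissible choice of errors avoids a linear factor doubly exponentially close to one (Theorem~\ref{thm:aps}). For cyclic BCD, and for PSM with step size $1/L$, the same holds from the origin (Theorem~\ref{thm:zero}). In one instance with $14$ variables, both methods are still at distance more than $1/8$ from the unique solution after $10^{72}$ iterations in exact arithmetic.

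Our construction uses repeated powering, an idea known from Khachiyan's example in semidefinite programming \cite{PT} and from the distinction between almost solving a problem and being near its solution \cite{EY}. There one may choose the constraints or equations freely. Here the powering must come from a well conditioned quadratic and norms of disjoint blocks, and it must then be turned into small curvature at the solution. Gladin and Ibodova \cite{GI} show that coordinate descent with a fixed singular Hessian can be slowed down by a small margin. Their small parameter is written into the data, whereas our instance generates its own.

For the upper bound, the closest works are those of Nie and Ranestad \cite{NR}, who computed the algebraic degree of generic quadratically constrained programs, and of Grigoriev and Pasechnik \cite{GP}, who obtained bounds of the form $n^{O(K)}$ for systems built from $K$ quadratics. We give a direct arithmetic argument that needs no genericity and yields the base $2ed$.

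\section{Preliminaries}
\subsection{Optimality Conditions}
Let $X^*$ be the solution set, $F^*$ the optimal value, and $E(x)=F(x)-F^*$. A point $x$ is optimal if and only if $u=-\nabla f_2(x)$ satisfies
\begin{equation}
\|u_J\|\le w_J,\qquad w_Jx_J=\|x_J\|\,u_J\qquad(J\in\mathcal J).\label{eq:kkt}
\end{equation}
In all our problems $F$ is coercive and $f_2$ is a strictly convex function of $Ax$, where $A$ is the design matrix. Hence solutions exist, and $Ax^*$ and $u$ are the same for all $x^*\in X^*$. For the least squares loss, expansion at $x^*$ gives
\begin{equation}
E(x)=\tfrac12\|A(x-x^*)\|^2+\sum_{J\in\mathcal J}\big(w_J\|x_J\|-\langle u_J,x_J\rangle\big),\label{eq:gap}
\end{equation}
in which every term is nonnegative.

\subsection{Error Bounds}
As in \cite{KSL}, put $\varphi(x)={\rm dist}(x,X^*)$ and $\psi(x)=\|x-\prox_{f_1}(x-\nabla f_2(x))\|$.

\begin{definition}
A number $\tau$ is an \emph{error bound constant} if there are $\nu>F^*$ and $\delta>0$ such that $\varphi(x)\le\tau\psi(x)$ whenever $F(x)\le\nu$ and $\psi(x)\le\delta$.
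\end{definition}

\begin{lemma}\label{lem:hess}
Suppose that $X^*=\{x^*\}$, that $F$ is twice continuously differentiable near $x^*$, and that $\nabla^2F(x^*)$ has an eigenvalue at most $\mu$. Then every error bound constant is at least $1/\mu$.
\end{lemma}
\begin{pf}
Near $x^*$ we have $x=\prox_{f_1}(x+\nabla f_1(x))$, so non-expansiveness gives $\psi(x)\le\|\nabla F(x)\|$. Let $z$ be a unit eigenvector for the eigenvalue in question. As $s\downarrow0$, we have $\varphi(x^*+sz)=s$ and $\psi(x^*+sz)\le\mu s+o(s)$.
\end{pf}

\subsection{APS Methods}
An APS method generates $x^{r+1}=\prox_{\alpha^rf_1}(x^r-\alpha^r(\nabla f_2(x^r)+e^r))$, where $\alpha^r\ge\underline\alpha>0$ and $\|e^r\|\le\kappa\|x^{r+1}-x^r\|$. PSM is the case $e^r=0$. We only need the following two properties, which are standard \cite{ABS}.

\begin{definition}
For $c_1,\beta>0$, we call $\{x^r\}$ a \emph{$(c_1,\beta)$-descent sequence} if, with $\Delta_r=\|x^{r+1}-x^r\|$,
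\begin{equation}
F(x^r)-F(x^{r+1})\ge c_1\Delta_r^2,\qquad {\rm dist}(0,\partial F(x^{r+1}))\le\beta\Delta_r\qquad(r\ge0).\label{eq:desc}
\end{equation}
\end{definition}

The first inequality is the sufficient decrease condition of \cite{KSL}. Every APS method satisfies the second with $\beta=L+\kappa+1/\underline\alpha$, because
\begin{equation}
\nabla f_2(x^{r+1})-\nabla f_2(x^r)-e^r-(x^{r+1}-x^r)/\alpha^r\in\partial F(x^{r+1}).\label{eq:sub}
\end{equation}

\section{A Hard Group LASSO Instance}
Fix $K\ge3$ and $d\ge2$, and put $\ell=d-1$ and $p=(K-2)\ell+2$. The variables are $a_1,\dots,a_K$ and $v_1,\dots,v_p$, so $n=(K-2)d+4$. Let
\[
I_k=\{(k-1)\ell+1,\dots,k\ell\}\quad(k\le K-2),\qquad I_{K-1}=\{p-1\},\qquad I_K=\{p\}.
\]
The $k$-th group is $x_{J_k}=(a_k,v_{I_k})$. With the constant $v_0=1$, define
\begin{equation}
F(x)=\frac12\sum_{i=1}^p\Big(v_i-\frac{v_{i-1}}2\Big)^2+\frac12\sum_{k=1}^{K-2}(a_k-1)^2+\frac12(a_{K-1}+a_K-6)^2+\sum_{k=1}^K\|x_{J_k}\|.\label{eq:inst}
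\end{equation}
The objective $4F$ has the integer data $2A$, $2b$ and $w_J=4$, all of modulus at most $12$. This scaling does not affect BCD, or PSM with step size $1/L$.

The columns of $a_{K-1}$ and $a_K$ coincide, and we call these variables the \emph{twins}. Deleting either column leaves a square matrix within operator norm $1/2$ of the identity. So every linearly independent set of columns, and in particular every block $A_{J_k}$, has its singular values in $[1/2,3/2]$. Also $2\le L=\|A\|^2\le9/4$.

The mechanism is as follows. Each of the first $K-2$ groups is held exactly at its activation threshold by $a_k$. An incoming signal $s=v_{(k-1)\ell}$ gives the group a norm of order $s^2$, and each of its $\ell$ coordinates $v_i$ attenuates the signal by that factor. What is left of the signal decides how the twins share their sum.

The \emph{logistic version} of \eqref{eq:inst} has the same penalty and uses the rows of $A$ as feature vectors. Each row occurs $n_1$ times with label $1$ and $n_0$ times with label $0$. We take $(n_1,n_0)=(3,2)$ for the row $v_1$, $(2,2)$ for the rows $v_i-v_{i-1}/2$ with $i\ge2$, $(3,1)$ for the rows $a_k$, and $(22,0)$ for the row $a_{K-1}+a_K$.

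To measure the attenuation, let
\[
\rho_k=2^{-(2d-1)^{k-1}},\qquad \eps=\rho_{K-1}=2^{-(2d-1)^{K-2}}.
\]
Set $\bar v_0=1$, $\bar v_i=\rho_k\bar v_{i-1}$ for $i\in I_k$ with $k\le K-2$, and $\bar v_i=\bar v_{i-1}/2$ for $i=p-1,p$. Since $\rho_{k+1}=\rho_k^{2\ell+1}$, induction gives
\begin{equation}
\bar v_i\le\tfrac12\bar v_{i-1},\qquad \bar v_{(k-1)\ell}^2=2\rho_k\ \ (k\le K-1),\qquad \bar v_{p-1}^2=\eps/2,\qquad \bar v_p^2=\eps/8.\label{eq:vbar}
\end{equation}

\begin{lemma}\label{lem:sol}
Problem \eqref{eq:inst} and its logistic version each have a unique solution $x^*$. No group of $x^*$ vanishes, $0<v_i^*\le\bar v_i$ for all $i$, and
\[
u_{J_{K-1}}=u_{J_K}=(h,\theta),\qquad h^2+\theta^2=1,\qquad 0<\theta\le\bar v_p.
\]
For \eqref{eq:inst}, moreover, $h>0$, $a_{K-1}^*=4$ and $a_K^*=2-h$.
\end{lemma}
\begin{pf}
Fix a solution and drop the stars. For \eqref{eq:inst}, let $\chi(s)=\chi_1(s)=s$ and $h=6-a_{K-1}-a_K$. For the logistic version, let $\chi(s)=2\tanh(s/2)$, $\chi_1(s)=\frac52\tanh(s/2)$ and $h=22/(1+\exp(a_{K-1}+a_K))$. In both cases $\chi$ and $\chi_1$ are odd and increasing, and
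\begin{equation}
\chi_1(\tfrac12)\ge\tfrac12,\qquad \chi(s)\le s\ \ (s\ge0),\qquad \chi(s)>\tfrac23s\ \ (0<s\le\tfrac32).\label{eq:chi}
\end{equation}
Put
\[
y_1=\tfrac12-\chi_1(v_1),\qquad y_i=\chi(\tfrac12v_{i-1}-v_i)\ \ (2\le i\le p),\qquad y_{p+1}=0,\qquad g_i=y_i-\tfrac12y_{i+1}.
\]
The component of $u=-\nabla f_2(x)$ is $g_i$ at $v_i$, is $1-\chi(a_k)$ at $a_k$ for $k\le K-2$, and is $h$ at each twin. Let $t_k=\|x_{J_k}\|$, and write $t(i)=t_k$ for $i\in I_k$. By \eqref{eq:kkt}, $v_i=t(i)g_i$. Also $h\le1$, which in both cases forces $a_{K-1}+a_K\ge3$.

\emph{Signs.} Let $j$ be the first index with $t(j)=0$, or $j=p$ if there is none. If $j<p$, then $v_j=0$, and summation by parts gives
\[
\sum_{i>j}y_i(\tfrac12v_{i-1}-v_i)=-\sum_{i>j}t(i)g_i^2\le0.
\]
Each term on the left is positive unless $y_i=0$. So in all cases $y_i=0$ for $i>j$, and hence $g_j=y_j$ and $v_j=t(j)y_j$. For $2\le i\le j$ we have
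\[
v_{i-1}=2\big(v_i+\chi^{-1}(y_i)\big),\qquad g_{i-1}=v_{i-1}/t(i-1),\qquad y_{i-1}=g_{i-1}+\tfrac12y_i .
\]
If $y_j\le0$, this recursion gives $v_1\le0$ and $y_1\le0$, contrary to the definition of $y_1$. Thus $y_j>0$, and the recursion gives $y_i,g_i>0$ for all $i\le j$.

\emph{No group vanishes.} Suppose that $t(j)=0$. Each of the three possible cases leads to a contradiction.
\begin{itemize}
\item If $j\in I_k$ with $k\le K-2$, then $a_k=0$ and $\|u_{J_k}\|^2\ge1+g_j^2>1$.
\item If $j=p-1$, then $g_{p-1}>0=g_p$, so $\|u_{J_K}\|<\|u_{J_{K-1}}\|\le1$. Hence $t_K=0$ as well, and $a_{K-1}+a_K=0$.
\item If $j=p$, then $t_{K-1}\ge a_{K-1}\ge3$ and $0<g_{p-1}\le1$. By \eqref{eq:chi}, $g_p=\chi(\frac12t_{K-1}g_{p-1})>g_{p-1}$. So $\|u_{J_K}\|>\|u_{J_{K-1}}\|=1$.
\end{itemize}
Therefore all $t_k$, $y_i$, $g_i$ and $v_i$ are positive, and every $u_{J_k}$ is a unit vector. In particular $g_{p-1}=g_p=:\theta$. The vector $Ax$ determines $v$, and then $u$ determines $t(i)=v_i/g_i$ and $x_{J_k}=t_ku_{J_k}$. So the solution is unique.

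\emph{Decay.} Positivity and \eqref{eq:chi} give $v_i\le\frac12v_{i-1}$ and $g_i\le y_i\le\frac12v_{i-1}$ for $1\le i\le p$. Let $k\le K-2$ and $s=v_{(k-1)\ell}\le1$. Then $\sum_{i\in I_k}g_i^2\le s^2/3$. The number $\zeta=1-\chi(a_k)$ is at most $1$, so $a_k\ge0$ and $\zeta=a_k/t_k\ge0$. Hence
\[
\zeta\ge\zeta^2\ge1-s^2/3\ge2/3.
\]
It follows that $\chi(a_k)\le s^2/3$. By \eqref{eq:chi}, $a_k\le s^2/2$, and so $t_k=a_k/\zeta\le s^2$. Consequently $v_i=t_kg_i\le\frac12s^2v_{i-1}$ for $i\in I_k$. Induction and \eqref{eq:vbar} now give $v_i\le\bar v_i$ for all $i$, and $\theta\le\frac12v_{p-1}\le\bar v_p$.

Finally, for \eqref{eq:inst} the identity $g_p=\frac12v_{p-1}-v_p$ reads $1=\frac12t_{K-1}-t_K$. Multiplying by $h$ gives $h=\frac12a_{K-1}-a_K$. Together with $h=6-a_{K-1}-a_K$, this yields $a_{K-1}=4$, $a_K=2-h$ and $h=4/t_{K-1}>0$.
\end{pf}

\begin{theorem}\label{thm:lower}
Let $K\ge3$ and $d\ge2$. For problem \eqref{eq:inst}, for its integer form $4F$, and for its logistic version, every error bound constant is at least $2^{(2d-1)^{K-2}}$.
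\end{theorem}
\begin{pf}
By Lemma~\ref{lem:sol}, $F$ is smooth near $x^*$. Let $z_{J_{K-1}}=(h,\theta)$ and $z_{J_K}=-(h,\theta)$, with $z$ zero elsewhere. Then $\|z\|^2=2$, and $f_1(x^*+sz)$ is constant for small $|s|$. The vector $Az$ has two nonzero entries, $\theta$ and $-\frac32\theta$. In these two rows the second derivative of the loss is at most $1$. So $\nabla^2F(x^*)$ has an eigenvalue at most $\frac{13}8\theta^2\le\eps/4$. Apply Lemma~\ref{lem:hess}.
\end{pf}

Some groups of $x^*$ are very small, but excluding such groups would not improve the constant. To see this, replace $(A,b)$ in \eqref{eq:inst} by $(WA,Wb)$, where $W=(I-\frac14AA^T)^{-1/2}$. The coefficients of the new quadratic are rationals with $O(n)$ bits. At $\hat x=x^*+\frac14u$ we have $b-A\hat x=W^{-2}(b-Ax^*)$, so the negative gradient of the new loss is again $u$. Thus $\hat x$ is the solution, unique by the same argument, and all its group norms lie in $[\frac14,5]$. Since $\|W\|^2\le16/7$, the proof of Theorem~\ref{thm:lower} still gives $\tau\ge1/\eps$.

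\section{Slow Convergence of APS}
In this section and the next, $F$ is the function \eqref{eq:inst}. A large $\tau$ does not by itself slow down every APS method, because the errors $e^r$ might be chosen helpfully. We first show that $F$ is well conditioned outside a thin valley. We then show that a descent sequence cannot leave the valley.

Let $\Sigma=a_{K-1}^*+a_K^*$ and $\vartheta=\theta/h=v_{p-1}^*/4$, so that $\vartheta^2\le\eps/32$. For $\sigma\in[0,\Sigma]$, let $x(\sigma)$ be obtained from $x^*$ by replacing the last two groups with $\sigma(1,\vartheta)$ and $(\Sigma-\sigma)(1,\vartheta)$. Then $x(4)=x^*$, and \eqref{eq:gap} gives
\begin{equation}
E(x(\sigma))=\tfrac12\|A(x(\sigma)-x^*)\|^2=\tfrac{13}8\vartheta^2(\sigma-4)^2.\label{eq:valley}
\end{equation}

\begin{lemma}\label{lem:wall}
If $\frac\eps8\varphi(x)^2\le E(x)\le1$, then $\sqrt{E(x)}\le20\|\xi\|$ for every $\xi\in\partial F(x)$.
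\end{lemma}
\begin{pf}
Write $E=E(x)$, and let $\sigma$ be the projection of $a_{K-1}$ onto $[0,\Sigma]$. Then $|\sigma-4|\le\varphi(x)$, so $\vartheta|\sigma-4|\le\sqrt E/2$. By \eqref{eq:valley}, $E(x(\sigma))\le E/2$.

If a twin $a$ is negative, the term of its group $J$ in \eqref{eq:gap} is at least $(1-\theta)\|x_J\|+h|a|\ge|a|$. So both twins are at least $-E\ge-\sqrt E$. Also $|a_{K-1}+a_K-\Sigma|\le\sqrt{2E}$ by \eqref{eq:gap}. Hence
\[
|a_{K-1}-\sigma|\le(1+\sqrt2)\sqrt E,\qquad |a_K-(\Sigma-\sigma)|\le(1+2\sqrt2)\sqrt E.
\]
On the remaining coordinates, $x-x^*$ has norm at most $2\|A(x-x^*)\|\le2\sqrt{2E}$, and $x(\sigma)-x^*$ has norm $\sqrt2\,\vartheta|\sigma-4|\le\sqrt{E/2}$. Adding these four bounds gives $\|x-x(\sigma)\|\le10\sqrt E$. By convexity, $E/2\le F(x)-F(x(\sigma))\le10\sqrt E\,\|\xi\|$.
\end{pf}

\begin{theorem}\label{thm:aps}
Let $c_1,\beta>0$, put $\eta=\min\{\frac12,\sqrt{400\beta^2+c_1}-20\beta\}$, and suppose that $\eps\le\eta^2$. Every $(c_1,\beta)$-descent sequence for \eqref{eq:inst} with
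\begin{equation}
\sqrt{E(x^0)}\le\min\{1,\tfrac12\eta\,\varphi(x^0)\}\label{eq:start}
\end{equation}
satisfies
\[
\|x^r-x^*\|\ge\tfrac14\,2^{-\eps r/c_1}\,\|x^0-x^*\|\qquad\text{for all }r\ge0.
\]
Condition \eqref{eq:start} holds throughout the ball of radius $\eta^2/(4\sqrt K)$ about $x(0)$.
\end{theorem}
\begin{pf}
Write $E_r=E(x^r)$, $\varphi_r=\varphi(x^r)$ and $\gamma=\sqrt{\eps/8}$. Note that $\gamma\le\eta\le\sqrt{c_1}$. Call $r$ \emph{trapped} if $\sqrt{E_r}\le\gamma\varphi_r$.

If $r+1$ is not trapped, Lemma~\ref{lem:wall} and \eqref{eq:desc} give $\sqrt{E_{r+1}}\le20\beta\Delta_r$. The function $s\mapsto\sqrt{s^2+c_1\Delta_r^2}-s$ is nonincreasing, so
\begin{equation}
\sqrt{E_r}-\sqrt{E_{r+1}}\ge\sqrt{E_{r+1}+c_1\Delta_r^2}-\sqrt{E_{r+1}}\ge\eta\Delta_r.\label{eq:len}
\end{equation}
If in addition $r$ were trapped, we would get $\sqrt{E_{r+1}}\le\gamma(\varphi_r-\Delta_r)\le\gamma\varphi_{r+1}$, a contradiction. So every index after a trapped index is trapped.

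Let $r_0\le\infty$ be the first trapped index. Summing \eqref{eq:len} gives $\eta\|x^r-x^0\|\le\sqrt{E_0}-\sqrt{E_r}$ for $r<r_0$. Sufficient decrease gives $\eta\Delta_r\le\sqrt{E_r}$ for every $r$. Therefore $\|x^r-x^0\|\le\sqrt{E_0}/\eta\le\varphi_0/2$, and so $\varphi_r\ge\varphi_0/2$, for all finite $r\le r_0$.

Now let $r$ be trapped, and put $N=\lceil c_1/\eps\rceil\le2c_1/\eps$. For $j\le N$, the Cauchy--Schwarz inequality and \eqref{eq:desc} give
\[
\|x^{r+j}-x^r\|^2\le jE_r/c_1\le\varphi_r^2/4.
\]
Hence $\varphi_{r_0+j}\ge2^{-\lceil j/N\rceil}\varphi_{r_0}$ for all $j\ge0$, which proves the lower bound.

For the last claim, let $\|z\|\le\eta^2/(4\sqrt K)$. The group terms in \eqref{eq:gap} are $2$-Lipschitz and vanish at $x(0)$. So
\[
E(x(0)+z)\le2E(x(0))+\tfrac94\|z\|^2+2\sqrt K\|z\|\le4\eta^2,
\]
while $\varphi(x(0)+z)\ge4\sqrt2-\|z\|\ge4$.
\end{pf}

\section{BCD and PSM Started at the Origin}
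The origin need not satisfy \eqref{eq:start}. We show that BCD and PSM reach a point that does, because the twins receive almost no signal along the way. One iteration of BCD minimizes $F$ exactly over $J_1,\dots,J_K$ in turn. Let
\[
\Omega=\{x:\ 0\le v_i\le\bar v_i\ \ (1\le i\le p),\quad \|x_{J_k}\|\le2\rho_k\ \ (k\le K-2)\}.
\]

\begin{lemma}\label{lem:box}
The set $\Omega$ is invariant under a PSM step of size $0<\alpha\le4/5$ and under exact minimization over any one group.
\end{lemma}
\begin{pf}
Let $x\in\Omega$ and $\tilde x=x-\alpha\nabla f_2(x)$. The PSM step multiplies $\tilde x_J$ by $t/(t+\alpha)$, where $t=\max\{\|\tilde x_J\|-\alpha,0\}$ is the new norm of the group. We have
\[
\tilde v_i=(1-\tfrac54\alpha)v_i+\tfrac\alpha2(v_{i-1}+v_{i+1})\quad(i<p),\qquad \tilde v_p=(1-\alpha)v_p+\tfrac\alpha2v_{p-1}.
\]
All coefficients are nonnegative, so \eqref{eq:vbar} gives
\begin{equation}
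0\le\tilde v_i\le\bar v_i+\alpha(\tfrac12\bar v_{i-1}-\bar v_i).\label{eq:tilde}
\end{equation}
For $i=p-1,p$ the right side equals $\bar v_i$, which settles the last two groups.

Let $J=J_k$ with $k\le K-2$. Then $\tilde x_J=(I-\alpha A_J^TA_J)x_J+\alpha(1,\zeta)$, where $\zeta\in\R^\ell$ collects the contributions of the two neighboring coordinates. By \eqref{eq:vbar},
\[
\|\zeta\|\le\tfrac12(\bar v_{(k-1)\ell}+\bar v_{k\ell+1})\le\tfrac58\sqrt{2\rho_k}.
\]
Since $\|I-\alpha A_J^TA_J\|\le1-\alpha/4$, we obtain $t\le(1-\alpha/4)2\rho_k+\alpha\|\zeta\|^2/2\le2\rho_k$. By \eqref{eq:tilde}, for $i\in I_k$ the new $v_i$ is nonnegative and at most
\[
\frac{2\rho_k}{2\rho_k+\alpha}\Big(1+\frac{\alpha}{2\rho_k}\Big)\bar v_i=\bar v_i .
\]
This proves the first claim.

The set $\Omega$ is closed and is a product over the groups. So it is also invariant when the step is applied to one group only. Repeating that step converges to the exact minimizer over the group.
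\end{pf}

\begin{theorem}\label{thm:zero}
Let $K\ge7$, $d\ge2$ and $x^0=0$. For problem \eqref{eq:inst}, both cyclic BCD and PSM with any step sizes $\alpha^r\in[\frac14,\frac45]$, including $\alpha^r=1/L$, satisfy
\[
\|x^r-x^*\|\ge\tfrac14\,2^{-8\eps r}\qquad\text{for all }r\ge0,\qquad\text{where }\eps=2^{-(2d-1)^{K-2}}.
\]
\end{theorem}
\begin{pf}
Both methods generate $(\frac18,4)$-descent sequences. For PSM, the usual descent estimate holds with the constant $1/\alpha^r-L/2\ge\frac18$, and in \eqref{eq:sub} we have $\|A^TA-I/\alpha^r\|\le4$. For BCD, each subproblem is $\frac14$-strongly convex. Its optimality conditions give $U(x^{r+1}-x^r)\in\partial F(x^{r+1})$, where $U$ is the strictly upper block triangular part of $A^TA$. Each row and column of $U$ has at most one nonzero entry, of modulus at most $1$, so $\|U\|\le1$.

For these parameters $\eta>2^{-11}$, while $\eps\le2^{-243}$. By Lemma~\ref{lem:box}, all iterates lie in $\Omega$, including the intermediate ones of BCD. Put $R=2^{100}$. We claim that $\varphi(x^r)\ge1$ for $r\le R$. This is clear for $r=0$.

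For PSM, compare the update of the twins with the PSM step for the function $\frac12(a+a'-6)^2+|a|+|a'|$. The latter step is non-expansive and maps the diagonal $a=a'$ into itself. By non-expansiveness of the proximity operator and \eqref{eq:tilde}, the two updates differ by at most $\|(\tilde v_{p-1},\tilde v_p)\|\le\sqrt\eps$. So after $r$ iterations the twins are within $r\sqrt\eps$ of the diagonal. Their optimal value $(4,2-h)$ is at distance at least $\sqrt2$ from the diagonal.

For BCD, the update of either of the last two groups minimizes
\[
\tfrac12(a+a'-6)^2+\tfrac12qv^2-\zeta v+\|(a,v)\|
\]
over $(a,v)$. Here $a'$ is the other twin, $q\in\{1,\frac54\}$, and $0\le\zeta\le\sqrt\eps$ by \eqref{eq:vbar}. This function is $1$-strongly convex, so its minimizer is $1$-Lipschitz in $(a',\zeta)$. For $\zeta=0$, the minimizer has $a=5$ when $a'=0$, and $a=0$ when $a'=5$. By induction, $|a_{K-1}^r-5|$ and $|a_K^r|$ are at most $2r\sqrt\eps$ for $r\ge1$. The point $(5,0)$ is at distance at least $\sqrt2$ from $(4,2-h)$. Since $R\sqrt\eps<2^{-21}$, the claim follows for both methods.

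It remains to bound $E(x^R)$. Each $k\le K-2$ contributes $\frac12(a_k-1)^2+\|x_{J_k}\|\ge\frac12$ to $F$, and $F(0)<\frac{K-2}2+19$. Thus $E\le19$ and $|a_{K-1}|+|a_K|\le19$ at every iterate. Using \eqref{eq:gap} for the other coordinates, we get $\varphi(x^r)\le2\sqrt{38}+19+6\le38$. By sufficient decrease, some $r<R$ has $\Delta_r^2\le152/R$. Convexity then gives
\[
E(x^R)\le E(x^{r+1})\le4\Delta_r\,\varphi(x^{r+1})\le2^{-39}.
\]
So $x^R$ satisfies \eqref{eq:start}, and Theorem~\ref{thm:aps} applies from iteration $R$ onward.
\end{pf}

The example in the introduction is the case $K=7$, $d=2$, where $n=14$ and $1/(8\eps)=2^{240}>10^{72}$.

\section{A Doubly Exponential Upper Bound}
Now let $f_2(x)=\frac12\|Ax-b\|^2$ be arbitrary, subject to the following assumptions.
\begin{itemize}
\item {\bf Integer Data:} The entries of $A$ and $b$ and the weights $w_J\ge1$ are integers of modulus at most $H$.
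\item {\bf Group Sizes:} At most $K$ groups have more than one coordinate, and none has more than $d$.
\end{itemize}
We assume neither uniqueness of the solution nor strict complementarity. Put $B=2mnH$. All constants in $O(\cdot)$ are absolute. The \emph{length} of a polynomial is the sum of the moduli of its coefficients. The first lemma concerns the optimal vector $u$ of \eqref{eq:kkt} and is proved in the Appendix.

\begin{lemma}\label{lem:arith}
There is $\omega\in(0,1]$ with $\log(1/\omega)=O(n^4(2ed)^K\log B)$ such that every integer polynomial $g$ of degree at most $2n$ and length at most $B^{2n}$ satisfies $g(u)=0$ or $|g(u)|\ge\omega$.
\end{lemma}

The second lemma is an explicit form of Hoffman's bound \cite{Hoffman}.

\begin{lemma}\label{lem:hoff}
Let $V$ have at most $n$ columns, and let every linearly independent set of them have least singular value at least $\sigma>0$. For any $t,t^*\ge0$ there is $t'\ge0$ with $Vt'=Vt^*$ and $\|t'-t\|\le\sqrt n\,\sigma^{-1}\|V(t-t^*)\|$.
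\end{lemma}
\begin{pf}
Choose $t'\ge0$ with $Vt'=Vt^*$ so as to minimize $\|t'-t\|_1$. We may assume that $z=t'-t\ne0$. Let $P$ be the convex hull of the vectors ${\rm sign}(z_j)V_j$ with $z_j\ne0$. If $0\in P$, then $V$ has a nonzero kernel vector whose nonzero entries have the signs of the corresponding entries of $z$. Subtracting a small multiple of it from $t'$ contradicts minimality.

So the point of $P$ nearest to the origin lies in a supporting hyperplane that misses the origin. By Carath\'eodory's theorem, it is a convex combination of linearly independent signed columns. Its norm is therefore at least $\sigma/\sqrt n$. Since $Vz/\|z\|_1\in P$, the claim follows.
\end{pf}

The next proof uses the familiar description of $X^*$ by rays and linear equations (compare \cite{Tseng,ZS}). Lemma~\ref{lem:arith} makes it quantitative.

\begin{theorem}\label{thm:upper}
Under the two assumptions above, there is $\Gamma$ with $\log\Gamma=O(n^4(2ed)^K\log B)$ such that
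\[
\varphi(x)^2\le\Gamma E(x)\quad\text{and}\quad\varphi(x)\le\Gamma\psi(x)\qquad\text{whenever }F(x)\le F(0).
\]
Every $(c_1,\beta)$-descent sequence with $F(x^0)\le F(0)$ satisfies $E(x^{r+1})\le E(x^r)/(1+c_1/(\beta^2\Gamma))$.
\end{theorem}
\begin{pf}
Call a group \emph{tight} if $\|u_J\|=w_J$. Let $V$ have the columns $A_Ju_J$ for the tight groups. By \eqref{eq:gap}, $X^*$ consists of the points with $x_J=t_Ju_J$ on tight groups and $x_J=0$ on the others, where $t\ge0$ and $Vt=Ax^*$.

Apply Lemma~\ref{lem:arith} to $w_J^2-\|u_J\|^2$. It shows that $w_J-\|u_J\|\ge\omega/(2H)$ if $J$ is not tight. The Gram determinant of any set of columns of $V$ is also an integer polynomial in $u$ of degree at most $2n$ and length at most $B^{2n}$. So it is zero or at least $\omega$. Since $\|V\|\le B^2$, Lemma~\ref{lem:hoff} applies with $\sigma^2=\omega B^{-4n}$.

Let $F(x)\le F(0)$, so that $\|x_J\|\le B^2$ for all $J$. Let $E_J$ be the term of group $J$ in \eqref{eq:gap}. Put $t_J=\|x_J\|/w_J$ and $\hat x_J=t_Ju_J$ on tight groups, and $\hat x_J=0$ on the others. Then
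\[
\|x_J-\hat x_J\|^2=2t_JE_J\quad(J\text{ tight}),\qquad \|x_J\|^2\le2HB^2E_J/\omega\quad(J\text{ not tight}).
\]
So $\|x-\hat x\|^2\le B^{O(1)}E(x)/\omega$. Also $\|Vt-Ax^*\|\le\|A\|\,\|x-\hat x\|+\sqrt{2E(x)}$. Lemma~\ref{lem:hoff} gives a solution within $H\sqrt n\,\sigma^{-1}\|Vt-Ax^*\|$ of $\hat x$. Therefore $\varphi(x)^2\le\Gamma_0E(x)$ with $\Gamma_0=B^{O(n)}/\omega^2$.

For $\xi\in\partial F(x)$, convexity gives $E(x)\le\|\xi\|\varphi(x)$. Hence, on the same level set,
\begin{equation}
\varphi(x)\le\Gamma_0\|\xi\|,\qquad E(x)\le\Gamma_0\|\xi\|^2.\label{eq:pl}
\end{equation}
The second inequality and \eqref{eq:desc} give the stated rate.

Finally, let $x^+$ be the PSM step from $x$ with step size $B^{-2}$, noting that $L=\|A\|^2\le B^2$. Then $F(x^+)\le F(x)$, and by \eqref{eq:sub} there is a subgradient at $x^+$ of norm at most $B^2\|x^+-x\|$. By \eqref{eq:pl}, $\varphi(x)\le(1+\Gamma_0B^2)\|x^+-x\|$. The length of a PSM step is nondecreasing in the step size \cite[Lemma IV.3]{KSL}, so $\|x^+-x\|\le\psi(x)$. Take $\Gamma=1+\Gamma_0B^2$.
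\end{pf}

\begin{corollary}\label{cor:two}
Let $K\ge3$ and $d\ge2$. Consider all Group LASSO problems with at most $K$ groups, each of size at most $d$, with $m\le n$, positive weights, and integer data of modulus at most $12$. Let $\tau^*(K,d)$ be the least $\tau$ such that $\varphi\le\tau\psi$ on $\{F\le F(0)\}$ in each of them. Then \eqref{eq:two} holds.
\end{corollary}
\begin{pf}
The lower bound is Theorem~\ref{thm:lower} for $4F$, since $F(0)>F^*$ in \eqref{eq:inst}. The upper bound is Theorem~\ref{thm:upper} with $n\le Kd$ and $B\le24n^2$.
\end{pf}

\section{Concluding Remarks}
Theorem~\ref{thm:upper} with $K=0$ recovers a singly exponential constant for the LASSO. For groups of size two, no bound of that order exists, even with bounded integer data and a design that is well conditioned apart from one repeated column. The slowness concerns the distance to the solution and the asymptotic linear factor. It is compatible with reaching a small objective gap quickly.

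Two questions remain. We have not closed the gap between the bases $2d-1$ and $2ed$ in \eqref{eq:two}. For the logistic loss we have proved only the lower bound on $\tau$, because the optimality conditions are no longer algebraic.

\appendix
\noindent\textbf{Proof of Lemma \ref{lem:arith}}

We construct an annihilating polynomial by counting dimensions, in the classical manner of Perron. Three known facts are used.
\begin{itemize}
\item[(a)] \emph{Two-homogeneous B\'ezout bound} \cite{MS}. Consider $N$ equations in $(z,t)\in\mathbb C^N\times\mathbb C^k$, each of degree at most one in $z$ and at most one in $t$, together with $k$ affine equations in $z$. This system has at most $\binom Nk$ isolated solutions.
\item[(b)] \emph{Hilbert function bound} \cite{Chardin}. Let $Y$ be an irreducible affine variety of dimension $k$. The restrictions to $Y$ of the polynomials of degree at most $D$ span a space of dimension at most $\deg(Y)\binom{D+k}k$.
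\item[(c)] \emph{Siegel's lemma} \cite[Section 2.9]{BG}. A homogeneous linear system in $W$ unknowns, of rank at most $W/2$ and with integer coefficients of modulus at most $\mathcal A\ge1$, has a nonzero integer solution with entries of modulus at most $W\mathcal A$.
\end{itemize}

\emph{Eliminating the singleton groups.} Choose a solution $x^*$ with as few nonzero groups as possible. The vectors $A_Jx_J^*$ of its nonzero groups are linearly independent. Indeed, a relation $\sum\lambda_JA_Jx_J^*=0$ would let us rescale the groups by factors $1+s\lambda_J\ge0$, preserving \eqref{eq:kkt}, until one of them vanishes.

Let $S$ be the union of the nonzero singleton groups. Let $J_1,\dots,J_k$ be the other nonzero groups, let $R$ be their union, and put $N=|R|$. Then $k\le K$ and $N\le kd$. The matrix $A_S$ has full column rank, and $u_S$ is an integer vector. Put $q=\det(A_S^TA_S)$, with $q=1$ if $S$ is empty. Solving $u_S=A_S^T(b-Ax^*)$ for $x_S^*$ gives
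\[
qu=\Lambda(x_R^*),
\]
where $\Lambda:\R^N\to\R^n$ is affine, and $q$ and the coefficients of $\Lambda$ are integers of modulus $B^{O(n)}$. The components in $R$ have the form
\[
\Lambda_R(z)=c-Gz,\qquad G=qA_R^T\Pi A_R,
\]
where $\Pi$ projects onto the orthogonal complement of the range of $A_S$.

Define
\[
P_0(z)=q^{2n}g(\Lambda(z)/q),\qquad P_j(z)=\|\Lambda_{J_j}(z)\|^2-q^2w_{J_j}^2\quad(1\le j\le k).
\]
These are integer polynomials of length $B^{O(n^2)}$. The degree of $P_0$ is at most $2n$. The others have degree at most $2$ and vanish at $x_R^*$. As $q^{2n}\le B^{O(n^2)}$, it suffices to bound a nonzero $|P_0(x_R^*)|$ from below. If $k=0$, this number is an integer and we are done. Assume that $k\ge1$.

\emph{Local coordinates.} For $t\in\mathbb C^k$, let $T$ be the diagonal $N\times N$ matrix equal to $t_j$ on $J_j$. Where $\det(I+TG)\ne0$, the equations
\begin{equation}
z=T(c-Gz)\label{eq:bil}
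\end{equation}
have the unique solution $z(t)=(I+TG)^{-1}Tc$. By \eqref{eq:kkt}, $x_R^*=z(t^*)$ for some $t^*>0$; the determinant is nonzero there because $G\succeq0$.

Let $U$ be the $N\times k$ block diagonal matrix with blocks $qu_{J_j}$. Differentiating $(I+GT)\Lambda_R(z(t))=c$ shows that the Jacobian of $t\mapsto(P_j(z(t)))_{j=1}^k$ at $t^*$ is
\[
-2U^T(I+GT)^{-1}GU=-2U^TG^{1/2}(I+G^{1/2}TG^{1/2})^{-1}G^{1/2}U .
\]
The linear independence established above says that $\Pi A_RU$ has full column rank. So this Jacobian is nonsingular. The functions $s_j=P_j(z(t))$ are therefore analytic coordinates near $t^*$, and they vanish at $t^*$.

\emph{The degree.} Let $Y\subseteq\mathbb C^N$ be the Zariski closure of the image of $z(\cdot)$. It is irreducible, and it has dimension $k$ by the previous step. A generic affine subspace of codimension $k$ meets $Y$ in $\deg(Y)$ points. All of them lie in the image of $z(\cdot)$ and have no zero group, since both conditions hold on a dense open subset of $Y$.

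When $z$ has no zero group, \eqref{eq:bil} determines $t$ from $z$. Near each resulting pair $(z,t)$, all solutions of \eqref{eq:bil} lie on the graph of $z(\cdot)$. So these pairs are isolated solutions of \eqref{eq:bil} together with the $k$ affine equations. By (a), $\deg(Y)\le\binom Nk\le(ed)^k$.

\emph{An integer relation.} Put
\[
M=2^{k+2}\binom Nk\le4(2ed)^K,\qquad Q=2nkM,\qquad D=2Q+2nM=(2+1/k)Q.
\]
Consider the $W=(M+1)\binom{Q+k}k$ products $P_0^{i_0}P_1^{i_1}\cdots P_k^{i_k}$ with $i_0\le M$ and $i_1+\dots+i_k\le Q$. They have degree at most $D$. By (b), their restrictions to $Y$ span a space of dimension at most
\[
\binom Nk\binom{D+k}k\le\binom Nk(2+1/k)^k\binom{Q+k}k\le\frac W2 .
\]
By Cramer's rule, $\det(I+TG)$ and the entries of $\det(I+TG)z(t)$ are integer polynomials in $t$ of length $B^{O(n^2)}$. Substitute $z(t)$ in each product and multiply by $\det(I+TG)^D$. This gives $W$ integer polynomials in $t$, of length $B^{O(n^2D)}$, which span a space of dimension at most $W/2$.

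By (c), there are integer polynomials $\Phi_i$ in one variable, indexed by $i=(i_1,\dots,i_k)$ and not all zero, such that
\begin{equation}
\sum_i\Phi_i\big(P_0(z(t))\big)\,s_1^{i_1}\cdots s_k^{i_k}=0\qquad\text{for all $t$ near $t^*$.}\label{eq:rel}
\end{equation}
Their coefficients have modulus at most $\mathcal H=WB^{O(n^2D)}$. Since $D\le6n^2M$, we have $\log\mathcal H=O(n^4M\log B)$.

Choose $i$ of least total degree with $\Phi_i\ne0$, and expand \eqref{eq:rel} as a power series in $s$. The coefficient of $s_1^{i_1}\cdots s_k^{i_k}$ is $\Phi_i(P_0(x_R^*))$, which must therefore vanish. By Cauchy's bound, every nonzero root of $\Phi_i$ has modulus at least $1/(1+\mathcal H)$. The lemma follows with $\omega=q^{-2n}/(1+\mathcal H)$.\hfill$\square$

\end{document}
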